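# ELEMENT-WISE ADAPTIVITY ON MANIFOLDS: EXACT WORST-CASE REGRET AND NEAR-OPTIMAL STOCHASTIC RATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

RAMSGrad runs AMSGrad on a Riemannian manifold in the coordinates of an orthonormal frame. Its known regret bound needs vanishing momentum, together with a compression step that forces the coordinate stepsizes to become equal at a rate $t^{-a}$. For stepsizes $\alpha/t^b$ and geodesically convex losses, we show that the worst-case regret has exact order $T^{\max\{b,1-b,1-a\}}$, even with constant momentum, and is linear without compression. Our main result is that compression is unnecessary for independently sampled losses. With constant momentum and fully element-wise stepsizes, RAMSGrad then has regret $O(\sqrt{T\log T})$ and last-iterate error $O(\sqrt{\log T/T})$ with high probability. The gradients need not be Lipschitz. On the Poincaré ball and the SPD manifold, bounded iterates need not be assumed if the set of minimizers is nonempty and bounded.

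## 1 INTRODUCTION

Hierarchical embeddings, matrix means and many other learning tasks lead to problems

$$\min_{x\in\mathcal M}\ F(x)=\mathbb E\,[f(x;z)],\tag{1}$$

where $\mathcal M$ is a Riemannian manifold and $z$ is a random sample. In Euclidean space, popular solvers such as Adam (Kingma & Ba, 2015) and AMSGrad (Reddi et al., 2018) give each coordinate its own stepsize. On a manifold, the coordinate axes turn as the iterate moves, and the usual telescoping proof fails.

Scalar stepsizes avoid this difficulty. Zhang & Sra (2016) obtained the rate $O(T^{-1/2})$ for geodesically convex problems, and Wang et al. (2023) obtained regret $O(\sqrt T)$. Bécigneul & Ganea (2019) allowed one stepsize per factor of a product manifold. Kasai et al. (2019) and Sakai & Iiduka (2025) proved stationarity guarantees for adaptive methods. Zangrando et al. (2026) proved $O(\sqrt T)$ regret for an element-wise method on the Stiefel manifold. They assume ambient convexity, decaying momentum, and that every step is aligned with the direction to the minimizer.

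The closest work is Anonymous (2027), which introduced RAdam and RAMSGrad on general manifolds. RAMSGrad compresses the spread of its diagonal preconditioner to at most $\phi(t)\propto t^{-a}$, with $0<a<1$. For stepsizes $\alpha/t^b$ and momentum parameters $\beta_{1t}$, Theorem 3.5 of that paper gives

$$Reg_T=O\Big(T^{1-a+b}+T^b+T^{1-b}+\sum_{t\le T}\beta_{1t}t^b\Big).\tag{2}$$

The exponent is at least $1-a/2>1/2$. The bound is sublinear only if the momentum decays and the preconditioner tends to a multiple of the identity.

Position-dependent preconditioners also arise under hidden convexity. Barakat et al. (2026) proved $O(\sqrt T)$ regret for gradient descent when the induced metric is a Hessian, and gave a non-Hessian example with linear regret. Without the Hessian condition, Fatkhullin et al. (2024) proved the stochastic rate $\tilde O(T^{-1/3})$, under weak assumptions on the reparameterization. Tyurin et al. (2026) report $\tilde O(T^{-1/2})$ for smooth objectives and reparameterizations, using a specially designed accelerated method. To our knowledge, no near-optimal rate was known for geodesically convex problems with persistently unequal stepsizes in a moving frame.

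Our contributions are the following.

- For arbitrary losses, we replace $T^{1-a+b}$ in (2) by $T^{1-a}$, allow constant momentum, and prove a matching lower bound on the Poincaré disk.
- For problem (1), we remove compression and prove regret $O(\sqrt{T\log T})$, with a corresponding last-iterate bound. A variant covers RAdam, which Anonymous (2027) does not analyze.
- For problem (1) on Hadamard manifolds, we give conditions under which the iterates are provably bounded.

Section 2 fixes notation, Section 3 states the results, and Section 4 concludes. All proofs are in the Appendix.

## 2 PRELIMINARIES

Operations on vectors are componentwise, and $\|\cdot\|$ denotes the Euclidean, Riemannian or operator norm.

### 2.1 Riemannian Optimization

Let $\mathcal M$ be a complete $d$-dimensional manifold with distance $d(\cdot,\cdot)$. A frame assigns to each $x$ a linear isometry $B_x:\mathbb R^d\to \mathrm T_x\mathcal M$, with inverse $B_x^\flat$ (Huang et al., 2017). A smooth frame is called $\Lambda$-Lipschitz if $\|\nabla_vB\|\le\Lambda\|v\|$ for all tangent vectors $v$. When $x$ and $y$ are joined by a unique minimizing geodesic, put

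$$\ell(x,y)=B_x^\flat\,\mathrm{Exp}_x^{-1}(y),\qquad\text{so that}\qquad\|\ell(x,y)\|=d(x,y).$$

A differentiable geodesically convex function satisfies $f(u)\ge f(x)+\langle B_x^\flat\operatorname{grad}f(x),\ell(x,u)\rangle$.

Suppose the sectional curvature is at least $\kappa$, where $\kappa\le0$, and $d(x,u)\le D$. Toponogov's hinge theorem and the cosine inequality of Zhang & Sra (2016) give

$$d(\mathrm{Exp}_x(B_x\eta),u)^2\le d(x,u)^2-2\langle\eta,\ell(x,u)\rangle+\zeta\|\eta\|^2,\qquad \zeta=\frac{\sqrt{|\kappa|}D}{\tanh(\sqrt{|\kappa|}D)},\tag{3}$$

with $\zeta=1$ if $\kappa=0$.

### 2.2 RAMSGrad and RAdam

Fix $0\le\beta_{1t}\le\beta_1<1$, $\beta_2\in[0,1)$, $\varepsilon>0$, and nonincreasing stepsizes $\alpha_t>0$. Starting from $m_0=v_0=\hat v_0=0$, RAMSGrad computes $g_t=B_{x_t}^\flat\operatorname{grad}F_t(x_t)$ and

$$m_t=\beta_{1t}m_{t-1}+(1-\beta_{1t})g_t,\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)g_t\odot g_t,\qquad \hat v_t=\max(\hat v_{t-1},v_t).$$

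Let $s_-$ and $s_+$ be the smallest and largest entries of $\sqrt{\hat v_t}$. If $s_+-s_->\phi(t)$, the *compression step* overwrites these entries using the increasing affine map from $[s_-,s_+]$ onto $[s_+-\phi(t),s_+]$. Taking $\phi\equiv\infty$ disables this step. The update is

$$H_t=\operatorname{diag}(\sqrt{\hat v_t}+\varepsilon),\qquad\eta_t=-\alpha_tH_t^{-1}m_t,\qquad x_{t+1}=\mathrm{Exp}_{x_t}(B_{x_t}\eta_t).$$

Compression lowers no entry and fixes the largest one. Hence, if $\|g_t\|\le G$ for all $t$,

$$\|m_t\|\le G,\qquad\varepsilon I\preceq H_t\preceq H_{t+1}\preceq(G+\varepsilon)I.\tag{4}$$

RAdam is the same update with $H_t=(1-\beta_{1t}^t)\operatorname{diag}\big(\sqrt{v_t/(1-\beta_2^t)}+\varepsilon\big)$.

## 3 CONVERGENCE ANALYSIS

### 3.1 Assumptions

**Assumption 3.1.** *The sectional curvature is at least $\kappa$. The set $\mathcal X\subset\mathcal M$ is compact, has diameter at most $D$, and any two of its points are joined by a unique minimizing geodesic.*

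**Assumption 3.2.** *Each $F_t:\mathcal M\to\mathbb R$ is differentiable and geodesically convex, with $\|\operatorname{grad}F_t\|\le G$.*

**Assumption 3.3.** *Every iterate lies in $\mathcal X$.*

The regret is $Reg_T=\max_{u\in\mathcal X}\sum_{t=1}^T(F_t(x_t)-F_t(u))$. This is the setting of Anonymous (2027), whose proof also uses $\mathrm{Exp}^{-1}$ and a comparator within distance $D$ of the iterates. Some of our results also quantify the smoothness of the frame.

**Assumption 3.4.** *For all $x,y,z\in\mathcal X$,*

$$\|\ell(x,y)+\ell(y,z)-\ell(x,z)\|\le L\,d(x,y)\,d(y,z).\tag{5}$$

*Moreover, $\|\ell(x_t,x_{t+1})-\eta_t\|\le L\|\eta_t\|^2$ whenever $x_t,x_{t+1}\in\mathcal X$.*

On a Hadamard manifold, the second condition is automatic, and (5) holds on every ball for every smooth frame. For the Poincaré and SPD frames of Anonymous (2027), a single $L$ works on the whole manifold (Lemma 5.1).

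### 3.2 Arbitrary Losses

**Theorem 3.5 (Regret of RAMSGrad).** *Let Assumptions 3.1–3.3 hold, and put $\Pi=\sqrt{d/(1-\beta_2)}$. Then*

$$Reg_T\le\frac{G+\varepsilon}{2}\Big(\frac{D^2}{\alpha_T}+\zeta\Pi^2\sum_{t=1}^T\alpha_t\Big)+\Pi D\sum_{t=1}^T\min\{G,\phi(t)\}+2GD\sum_{t=1}^T\beta_{1t}.$$

*If Assumption 3.4 also holds and $\beta_{1t}$ is nonincreasing, the last term may be replaced by*

$$\frac{\beta_1G}{1-\beta_1}\Big(2D+(2+LD)\Pi\sum_{t=1}^T\alpha_t\Big).$$

*Proof.* See Appendix 5.2.2. □

Compared with (2), the compression sum and the momentum sum each lose a factor $1/\alpha_t$. The earlier condition $\beta_1<\sqrt{\beta_2}$ is not needed. Taking $b=1/2$ and any $a\ge1/2$ gives $O(\sqrt T)$ regret. The next theorem shows that the order in $T$ is exact.

**Theorem 3.6 (Matching lower bound).** *Consider the Poincaré disk with $B_x=\frac{1-\|x\|^2}{2}I$ and $x_1=0$. Fix $G>0$ and the parameters of RAMSGrad, with $\alpha_t=\alpha/t^b$, $b\in(0,1)$, and with $\beta_{1t}$ and $\phi(t)\in[0,\infty]$ nonincreasing. There is a closed ball $\mathcal X$ such that the supremum of $Reg_T$ over losses satisfying Assumptions 3.2 and 3.3 is*

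$$\Theta\Big(T^b+T^{1-b}+\sum_{t=1}^T\min\{G,\phi(t)\}\Big)\qquad(T\to\infty).$$

*In particular, it is $o(T)$ if and only if $\phi(t)\to0$.*

*Proof.* See Appendix 5.2.3. □

The adversary drives the iterates around a loop. This mechanism is known for non-conservative fields in Euclidean online learning (Barakat et al., 2026; Soleymani et al., 2026).

### 3.3 Stochastic Losses

By Theorem 3.6, a guarantee without compression must restrict the losses. Independent sampling is enough.

**Theorem 3.7 (Convergence without compression).** *Let Assumptions 3.1, 3.2 and 3.4 hold, and let the $F_t$ be i.i.d. with mean $F$. Let $\beta_{1t}$ be nonincreasing, let $t\alpha_t$ be nondecreasing, and let $\phi$ be arbitrary, including $\phi\equiv\infty$. Fix $\delta\in(0,1)$ and $0<h\le\bar h$, and put $\chi=2\bar h/h$. There is a universal constant $C$ such that, with probability at least $1-\delta$,*

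$$F(x_T)-\min_{\mathcal X}F\le C\chi^2\left(\frac{hD^2}{T\alpha_T}+(d+LD)\,\frac{\alpha_TG^2\log(T/\delta)}{(1-\beta_1)h}\right)\tag{6}$$

*for every $T\ge2$ such that $x_t\in\mathcal X$ and $hI\preceq H_t\preceq\bar hI$ for all $T/2\le t\le T$.*

*Proof.* See Appendix 5.3.3. □

By (4), the values $h=\varepsilon$ and $\bar h=G+\varepsilon$ are always admissible. The proof uses the exponential map in the update only through Assumption 3.4, so it also covers retractions satisfying that assumption.

**Corollary 3.8.** *In Theorem 3.7, take $\alpha_t=\alpha/\sqrt{t\log(et)}$. Suppose that one of the following holds.*

1. *Assumption 3.3 holds almost surely.*
2. *$\mathcal M$ is a Hadamard manifold with a Lipschitz frame, $\arg\min F$ is nonempty and bounded, and $\mathcal X$ is a closed ball about a minimizer with sufficiently large radius, depending on $\delta$.*

*Then, with probability at least $1-\delta$, all iterates lie in $\mathcal X$ and, for all $T\ge2$,*

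$$F(x_T)-\min_{\mathcal X}F\le C'\sqrt{\frac{\log T}{T}},\qquad Reg_T\le C'\sqrt{T\log T}.$$

*The constant $C'$ is deterministic and independent of $T$ and $\phi$.*

**Corollary 3.9.** *Under the hypotheses of Theorem 3.7, put $h=(1-\beta_1)\varepsilon$ and $\bar h=G+\varepsilon$. With probability at least $1-\delta$, RAdam satisfies (6) for every $2\le T\le1/(1-\beta_2)$ such that $x_1,\dots,x_T\in\mathcal X$.*

*Proofs.* See Appendix 5.3.4. □

The losses $F_t(x)=\pm Gx$ with random signs force expected regret $\Omega(\sqrt T)$ for every algorithm, so Corollary 3.8 is optimal in $T$ up to $\sqrt{\log T}$. As an example, take $a=0.1$, the value in the embedding experiments of Anonymous (2027). The best exponent in (2) is then $0.95$. The best worst-case exponent is exactly $0.9$, and the stochastic exponent is $1/2$.

The proof of Theorem 3.7 starts from the last-iterate argument of Shamir & Zhang (2013). We retain its squared-distance terms, which form an energy of the trajectory. This energy controls the variance of the noise, in the spirit of Harvey et al. (2019). A randomized form of the point-removal argument of Young (1936) shows that it also controls the error caused by the turning frame. Above the noise level, every loop must therefore be paid for by a decrease of $F$.

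## 4 CONCLUSIONS

Compression is necessary for RAMSGrad against arbitrary losses, and its cost is now known exactly in $T$. Under independent sampling it can be dropped, along with momentum decay.

Three limitations remain. We do not know whether the factor $\sqrt{\log T}$ in the regret is necessary. The constant in (6) is not optimized, and the bound depends polynomially on the conditioning of $H_t$. Random reshuffling is not covered.

## REFERENCES

A. Alacaoglu, Y. Malitsky, P. Mertikopoulos, and V. Cevher. A new regret analysis for Adam-type algorithms. *ICML*, 2020.

Anonymous. Adaptive optimization algorithms on manifolds. Under review at *ICLR*, 2027.

A. Barakat, A. Kontogiannis, V. Pollatos, I. Panageas, and A. Varvitsiotis. Online learning on hidden-convex losses via algorithmic equivalence: Optimal regret, geometric barrier, and bandit feedback. arXiv:2605.26373, 2026.

G. Bécigneul and O.-E. Ganea. Riemannian adaptive optimization methods. *ICLR*, 2019.

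C. Criscitiello and N. Boumal. Curvature and complexity: Better lower bounds for geodesically convex optimization. *COLT*, 2023.

I. Fatkhullin, N. He, and Y. Hu. Stochastic optimization under hidden convexity. arXiv:2401.00108, 2024.

N. Harvey, C. Liaw, Y. Plan, and S. Randhawa. Tight analyses for non-smooth stochastic gradient descent. *COLT*, 2019.

W. Huang, P.-A. Absil, and K. Gallivan. Intrinsic representation of tangent vectors and vector transports on matrix manifolds. *Numerische Mathematik*, 136, 2017.

H. Kasai, P. Jawanpuria, and B. Mishra. Riemannian adaptive stochastic gradient algorithms on matrix manifolds. *ICML*, 2019.

D. Kingma and J. Ba. Adam: A method for stochastic optimization. *ICLR*, 2015.

S. Reddi, S. Kale, and S. Kumar. On the convergence of Adam and beyond. *ICLR*, 2018.

H. Sakai and H. Iiduka. A general framework of Riemannian adaptive optimization methods with a convergence analysis. arXiv:2409.00859, 2025.

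O. Shamir and T. Zhang. Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes. *ICML*, 2013.

A. Soleymani, G. Farina, and P. Jaillet. Exact-form regret for gradient descent, mirror descent and follow-the-regularized-leader. arXiv:2609.09466, 2026.

A. Tyurin, Q. Pham, V. Khrulkov, and I. Oseledets. LongTails: Automated research in optimization. arXiv:2611.13872, 2026.

X. Wang, Z. Tu, Y. Hong, Y. Wu, and G. Shi. Online optimization over Riemannian manifolds. *JMLR*, 24, 2023.

L. C. Young. An inequality of the Hölder type, connected with Stieltjes integration. *Acta Mathematica*, 67, 1936.

E. Zangrando, M. Sutti, and F. Tudisco. Stiefel-AdamW: Geometry-aware AdamW for linear factorization blocks. arXiv:2609.21039, 2026.

H. Zhang and S. Sra. First-order methods for geodesically convex optimization. *COLT*, 2016.

## 5 APPENDIX

Throughout, $d_{ij}=d(x_i,x_j)$ and $\theta=\beta_1/(1-\beta_1)$. For a comparator $u$, we write $w_r=\ell(x_r,u)$.

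### 5.1 Frames on Riemannian Manifolds

**Lemma 5.1.**

*(a) If $\mathcal X$ contains the minimizing geodesics between its points and $\ell$ is $C^2$ near $\mathcal X\times\mathcal X$, then (5) holds for some $L$.*

*(b) On a Hadamard manifold with curvature at least $\kappa$ and a $\Lambda$-Lipschitz frame, (5) holds globally with $L=\sqrt{|\kappa|}+\Lambda$.*

*Proof.* (a) Let $c_1,c_2$ be the geodesics from $y$ to $x$ and from $y$ to $z$, parameterized by $[0,1]$. Since $\ell(y,y)=0$, the vector in (5) equals $-\iint\partial_s\partial_{s'}\ell(c_1(s),c_2(s'))\,ds\,ds'$. The mixed second derivative of $\ell$ is bounded by compactness.

(b) Let $c:[0,1]\to\mathcal M$ be the geodesic from $x$ to $y$, and put $W=\mathrm{Exp}_c^{-1}z-\mathrm{Exp}_c^{-1}y$. The inverse exponential map is nonexpansive, so $\|W\|\le d(y,z)$. Also,

$$\nabla_{\dot c}W=\big(I-\operatorname{Hess}\tfrac12d(\cdot,z)^2\big)\dot c.$$

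The Hessian is the identity in the radial direction. By Hessian comparison, its other eigenvalues lie in $[1,1+\sqrt{|\kappa|}\,d(c,z)]$. Since $\mathrm{Exp}_c^{-1}y$ is a multiple of $\dot c$,

$$\|\nabla_{\dot c}W\|\le\sqrt{|\kappa|}\,\|\dot c\wedge\mathrm{Exp}_c^{-1}z\|=\sqrt{|\kappa|}\,\|\dot c\wedge W\|\le\sqrt{|\kappa|}\,d(x,y)d(y,z).$$

The derivative of $B_c^\flat W$ therefore has norm at most $(\sqrt{|\kappa|}+\Lambda)d(x,y)d(y,z)$. The endpoint values of $B_c^\flat W$ are $\ell(x,z)-\ell(x,y)$ and $\ell(y,z)$. □

On the Poincaré ball, let $f=\log\frac{2}{1-\|x\|^2}$. The frame $b_i=e^{-f}e_i$ satisfies $\nabla_vb_i=\langle\operatorname{grad}f,b_i\rangle v-\langle v,b_i\rangle\operatorname{grad}f$, and $\operatorname{grad}f$ has Riemannian norm $\|x\|<1$. So $\Lambda=1$ and $L=2$ are admissible.

On the SPD manifold, the Cholesky frame is invariant under the transitive group of isometries $X\mapsto AXA^T$, where $A$ is lower triangular with positive diagonal. Hence $\|\nabla B\|$ is constant, and (b) applies.

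### 5.2 Convergence Analysis for Arbitrary Losses

#### 5.2.1 Lemma 5.2

The next lemma adapts the treatment of constant momentum by Alacaoglu et al. (2020).

**Lemma 5.2.** *Assume (5) and Assumption 3.2, and let $\beta_{1t}$ be nonincreasing. If $\{u,x_i,\dots,x_j\}\subset\mathcal X$ has diameter at most $\rho$, then*

$$\Big|\sum_{r=i}^{j-1}\langle g_r-m_r,w_r\rangle\Big|\le\theta G\Big(2d(x_i,u)+(2+L\rho)\sum_{r=i}^{j-1}d_{r,r+1}\Big).$$

*Proof.* We have $g_r-m_r=\theta_r(m_r-m_{r-1})$, where $\theta_r=\beta_{1r}/(1-\beta_{1r})$ is nonincreasing and lies in $[0,\theta]$. By Abel's inequality, the left side is at most $\theta$ times the largest absolute value, over $i<p\le j$, of

$$\sum_{r=i}^{p-1}\langle m_r-m_{r-1},w_r\rangle=\langle m_{p-1},w_p\rangle-\langle m_{i-1},w_i\rangle+\sum_{r=i}^{p-1}\langle m_r,w_r-w_{r+1}\rangle.$$

Now use $\|m_r\|\le G$ and $\|w_p\|\le d(x_i,u)+\sum_rd_{r,r+1}$, together with $\|w_r-w_{r+1}\|\le(1+L\rho)d_{r,r+1}$, which follows from (5). □

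#### 5.2.2 Proof of Theorem 3.5

Componentwise, $|m_t|\le\max_{j\le t}|g_j|\le\sqrt{\hat v_t/(1-\beta_2)}$. Hence $d_{t,t+1}\le\|\eta_t\|\le\alpha_t\Pi$.

Put $h_t=\|H_t\|$. Then $\|H_t-h_tI\|\le\min\{G,\phi(t)\}$. Since $-m_t=H_t\eta_t/\alpha_t$, inequality (3) gives

$$-\langle m_t,w_t\rangle\le\frac{h_t}{2\alpha_t}\big(d(x_t,u)^2-d(x_{t+1},u)^2\big)+\frac{\zeta h_t\alpha_t\Pi^2}{2}+\Pi D\min\{G,\phi(t)\}.$$

The sequence $h_t/\alpha_t$ is nondecreasing, so the first terms sum to at most $(G+\varepsilon)D^2/(2\alpha_T)$. By convexity,

$$F_t(x_t)-F_t(u)\le-\langle m_t,w_t\rangle-\langle g_t-m_t,w_t\rangle.$$

The first claim follows from $\|g_t-m_t\|=\beta_{1t}\|g_t-m_{t-1}\|\le2G\beta_{1t}$. The second follows from Lemma 5.2. □

#### 5.2.3 Proof of Theorem 3.6

The upper bound follows from Theorem 3.5 and Lemma 5.1. For the lower bound, take $u=0$. Implied constants are independent of $T$.

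**Step 1: realizing gradients.** We use a differentiable version of an interpolation idea of Criscitiello & Boumal (2023). Given $x$ and $\|g\|\le G/\sqrt2$, write $B_xg=c_1e+c_2e'$. Here $c_1,c_2\ge0$, the vectors $e,e'$ are orthonormal, and $e$ is tangent to a geodesic through $x$ and $0$.

Let $f_1$ be the Busemann function with gradient $e$ at $x$. It is affine along that geodesic. Let $\Gamma_s$ be the complete geodesic crossing $\tau\mapsto\mathrm{Exp}_x(\tau e')$ orthogonally at $\tau=-s<0$, and put

$$f_2(y)=\int_0^{d(y,\Gamma_s)}\min\{1,\tau/s\}\,d\tau.$$

Both functions are differentiable, geodesically convex and 1-Lipschitz. Moreover, $\operatorname{grad}f_2(x)=e'$, $f_2\ge0$, and $f_2(0)\to0$ as $s\to0$.

Thus $f=c_1f_1+c_2f_2$ satisfies Assumption 3.2 and has gradient $B_xg$ at $x$. For small $s$, it also satisfies $f(x)-f(0)\ge-\langle g,\ell(x,0)\rangle-2^{-t}$. It therefore suffices to choose gradients for which $-\sum_t\langle g_t,w_t\rangle$ is large.

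**Step 2: steering the iterates.** Take $g_1=(G/2,G/4)$, and put $\sigma=\sqrt{1-\beta_2}\,G/4$. If all later gradients have norm at most $\sigma$, then $v_t\le v_1$, and so

$$H_t=\operatorname{diag}(h,h-\psi_t),\qquad h=2\sigma+\varepsilon,\qquad\psi_t=\min\{\sigma,\phi(t)\}.$$

Put $\mu=(1-\beta_1)\sigma/2$. After finitely many zero gradients, $\|m_t\|\le\mu$. From then on, any sequence with $\|m_t\|\le\mu$ is produced by $g_t=(m_t-\beta_{1t}m_{t-1})/(1-\beta_{1t})$, which has norm at most $\sigma$.

We may therefore prescribe any steps of length at most $\upsilon\alpha_t$, where $\upsilon=\mu/h$. Since $\sum_t\alpha_t=\infty$, any fixed point can be reached in $O(1)$ rounds. We keep the iterate still after round $T$. The three trajectories below all lie in one ball independent of $T$.

**Step 3: the terms $T^{1-b}$ and $T^b$.** On the first axis, let $y_t$ be the signed distance of $x_t$ from $0$. Then $-\langle g_t,w_t\rangle=g_t^{(1)}y_t$, and choosing $m_t=(\mu,0)$ forces $g_t^{(1)}\ge\mu$.

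For the first trajectory, repeatedly move from $y_t=0$ to $y_{t+1}=\upsilon\alpha_{t+1}$, and return using $m_{t+1}=(\mu,0)$. Each pair of rounds contributes at least $\mu\upsilon\alpha_{t+1}$. The total is $\Omega(T^{1-b})$.

For the second, move to $y=1$ and rest there with zero gradients. Use $m_t=(\mu,0)$ in the last $\lfloor T^b/(4\upsilon\alpha)\rfloor$ rounds. For large $T$, these rounds have $\alpha_t\le2\alpha T^{-b}$, and hence $y_t\ge1/2$. The total is $\Omega(T^b)$.

**Step 4: the compression term.** Put $V(x)=d(x,0)^2/2$. Since $\ell(x,0)=-2\operatorname{artanh}(\|x\|)\,x/\|x\|$, the one-form $v\mapsto\langle H_tB_x^\flat v,\ell(x,0)\rangle$ equals $-h\,dV+\psi_t\omega$, where

$$\omega=\Psi(\|x\|)\,x^{(2)}dx^{(2)},\qquad\Psi(z)=\frac{4\operatorname{artanh}z}{z(1-z^2)}.$$

We have $d\omega=\Psi'(\|x\|)\frac{x^{(1)}x^{(2)}}{\|x\|}\,dx^{(1)}\wedge dx^{(2)}$, which is positive in the open first quadrant. Fix a counterclockwise circle there. By Stokes' theorem, on this circle $\omega=c_0\,ds+dU$, where $c_0>0$, $s$ is arclength, and $U$ is smooth.

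Advance along the circle by arclength $\upsilon\alpha_t$ in round $t$. Taylor expansion gives

$$-\langle m_t,w_t\rangle=c_0\upsilon\psi_t+\frac{\psi_t}{\alpha_t}\big(U(x_{t+1})-U(x_t)\big)-\frac h{\alpha_t}\big(V(x_{t+1})-V(x_t)\big)+O(\alpha_t).$$

Up to time $T$, both $\psi_t/\alpha_t$ and $h/\alpha_t$ have maximum and total variation $O(T^b)$. Summation by parts and Lemma 5.2 yield

$$Reg_T\ge c_0\upsilon\sum_{t\le T}\psi_t-O(T^b+T^{1-b}).$$

By Step 3, the subtracted term is at most a constant times the worst-case regret. Since $\psi_t\ge(\sigma/G)\min\{G,\phi(t)\}$, the theorem follows. □

### 5.3 Convergence Analysis for Stochastic Losses

#### 5.3.1 Lemma 5.3

For $i<j$, define weights and an energy by

$$\pi_i^{ij}=\frac1{j-i},\qquad\pi_p^{ij}=\frac1{(j-p)(j-p+1)}\quad(i<p<j),\qquad\mathcal E_{ij}=\sum_{p=i}^{j-1}\pi_p^{ij}d_{pj}^2.$$

The weights satisfy

$$\sum_{p=i}^r\pi_p^{ij}=\frac1{j-r}\quad(i\le r<j),\qquad\pi_p^{ij}\le\pi_p^{ir}\quad(i\le p<r\le j).\tag{7}$$

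Thus $\pi^{ij}$ is a probability distribution. Under it, $k=j-p$ has the law of $\min\{j-i,\lfloor1/U\rfloor\}$, with $U$ uniform on $(0,1)$. Integrating over $U$ gives, for every $l\ge1$,

$$\mathbb E_\pi k\le1+\log(j-i),\qquad\mathbb E_\pi k^{3/2}\le3\sqrt{j-i},\qquad\mathbb E_\pi\big[\sqrt k\min\{k,l\}\big]\le4\sqrt l.\tag{8}$$

Put $K[s,t]=\max_{s\le i<j\le t}\mathcal E_{ij}$. In particular, $d_{ij}^2\le(j-i)K[s,t]$ for $s\le i<j\le t$. For a symmetric matrix $Q$, put

$$J_u^Q(x,y)=\big\langle Q\ell(x,y),\ \ell(x,u)-\tfrac12\ell(x,y)\big\rangle.$$

**Lemma 5.3.** *Assume (5), and let $\{u,x_i,\dots,x_j\}\subset\mathcal X$ have diameter at most $\rho$.*

*(a) The vectors $z_r^{ij}=\sum_{p=i}^r\pi_p^{ij}\ell(x_r,x_p)$ satisfy $\sum_{r=i}^{j-1}\|z_r^{ij}\|^2\le12\,\mathcal E_{ij}$.*

*(b) For every symmetric $Q$,*

$$\Big|\sum_{r=i}^{j-1}J_u^Q(x_r,x_{r+1})-J_u^Q(x_i,x_j)\Big|\le8\|Q\|L\rho\,(j-i)K[i,j].$$

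*Proof.* (a) We omit the superscripts. By the triangle inequality and (7),

$$\|z_r\|\le\sum_{p\le r}\pi_pd_{pj}+\frac{d_{rj}}{j-r}.$$

The squares of the last terms sum to at most $2\mathcal E_{ij}$, because $(j-r)^{-2}\le2\pi_r$. For the first terms, write $k=j-p$ and $k'=j-p'$. The inequality $2d_{pj}d_{p'j}\le d_{pj}^2\sqrt{k'/k}+d_{p'j}^2\sqrt{k/k'}$ and (8) give

$$\sum_r\Big(\sum_{p\le r}\pi_pd_{pj}\Big)^2=\sum_{p,p'}\pi_p\pi_{p'}d_{pj}d_{p'j}\min\{k,k'\}\le\sum_p\frac{\pi_pd_{pj}^2}{\sqrt k}\sum_{p'}\pi_{p'}\sqrt{k'}\min\{k,k'\}\le4\mathcal E_{ij}.$$

The claim follows from $(2+\sqrt2)^2\le12$.

(b) For points $x,y,z$ of the path, write $a_1=\ell(x,y)$, $a_2=\ell(y,z)$ and $w=\ell(x,u)$. By (5),

$$\ell(x,z)=a_1+a_2+e,\qquad\ell(y,u)=w-a_1+e',$$

where $\|e\|\le L\|a_1\|\|a_2\|$ and $\|e'\|\le L\rho\|a_1\|$. Expanding and using the symmetry of $Q$,

$$J_u^Q(x,y)+J_u^Q(y,z)-J_u^Q(x,z)=\langle Qa_2,e'\rangle-\big\langle Qe,\ w-\tfrac12(a_1+a_2+\ell(x,z))\big\rangle.$$

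Its absolute value is at most $4\|Q\|L\rho\|a_1\|\|a_2\|\le2\|Q\|L\rho(\|a_1\|^2+\|a_2\|^2)$.

Now delete the indices $i+1,\dots,j-1$ in a uniformly random order, each time merging two adjacent edges of the path. Each edge is destroyed at most once. The total error is therefore at most $2\|Q\|L\rho\sum d_{pp'}^2$, where the sum is over the edges $(p,p')\ne(i,j)$ that ever occur.

An edge occurs exactly when all indices strictly between its endpoints are deleted before either endpoint. Let $l=p'-p$.

- If $i<p<p'<j$, this has probability $2/(l(l+1))$. These edges contribute at most $2\sum_{p'}\mathcal E_{ip'}\le2(j-i)K[i,j]$ to the expected sum.
- If $p=i$ or $p'=j$, it has probability $1/l$. There are at most $2(j-i)$ such edges, and each contributes at most $K[i,j]$.

The expected sum is at most $4(j-i)K[i,j]$, which proves (b). □

#### 5.3.2 Proposition 5.4

Let $x_*$ minimize $F$ on $\mathcal X$. Put $\Delta_r=F(x_r)-F(x_*)$, $Q_r=H_r/\alpha_r$ and $E_r=Q_r-Q_{r-1}$. The following result applies to both algorithms, and allows $Q_r$ to depend on $g_r$.

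**Proposition 5.4.** *Let Assumptions 3.1, 3.2 and 3.4 hold, with i.i.d. losses and nonincreasing $\beta_{1t}$. Fix integers $1\le S<T$ and numbers $q>0$, $\chi\ge1$, $\nu\ge0$, $\iota\ge1+\log T$. Put*

$$\gamma=\frac{G^2}{(1-\beta_1)q},\qquad\lambda=\gamma\iota.$$

*Outside an event of probability at most $T^2e^{-\iota}$, the conditions*

$$x_S,\dots,x_T\in\mathcal X,\qquad qI\preceq Q_r\preceq\chi qI\quad(S\le r<T),\qquad\sum_{S<r<T}\|E_r\|\le\nu q$$

*imply, with a universal constant $C$,*

$$\Delta_T\le C\big(\chi^2(1+LD)+\nu\big)\lambda+\min\Big\{\Delta_S,\ \frac{C\chi^2D^2q}{T-S}\Big\}.\tag{9}$$

*Proof.* Set $c=1/1200$. By enlarging $L$, we may assume $LD\ge1$. We may also assume $2\chi LG/q\le c$, since otherwise $\Delta_T\le GD\le2\chi LD\lambda/c$. As $\|\eta_r\|\le G/q$, Assumption 3.4 then gives

$$d_{r,r+1}\le2G/q,\qquad\|m_r+Q_r\ell(x_r,x_{r+1})\|\le\chi LG^2/q\le G.\tag{10}$$

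**Step 1: concentration.** Let $\bar g_r=\mathbb E[g_r\mid F_1,\dots,F_{r-1}]$ and $\xi_r=g_r-\bar g_r$. Averaging the convexity inequality gives $F(u)\ge F(x_r)+\langle\bar g_r,\ell(x_r,u)\rangle$ for all $u\in\mathcal X$.

Suppose each $z_r$ is determined by $F_1,\dots,F_{r-1}$, and fix $\mu>0$. Hoeffding's lemma and Markov's inequality give

$$\sum_{r=i}^{j-1}\langle\xi_r,z_r\rangle\le\frac{\mu G^2}2\sum_{r=i}^{j-1}\|z_r\|^2+\frac\iota\mu$$

with probability at least $1-e^{-\iota}$. For each $S\le i<j\le T$, apply this twice: to $z_r^{ij}$ with $\mu=q/(24G^2)$, and to $\ell(x_r,x_*)$ with $\mu=\sqrt{2\iota/(j-i)}/(GD)$. In both cases, set the vector to zero unless $x_S,\dots,x_r\in\mathcal X$.

By Lemma 5.3(a), outside an event of probability at most $T^2e^{-\iota}$, the conditions of the proposition imply

$$\sum_{r=i}^{j-1}\langle\xi_r,z_r^{ij}\rangle\le\frac q4\mathcal E_{ij}+24\lambda,\qquad\sum_{r=i}^{j-1}\langle\xi_r,\ell(x_r,x_*)\rangle\le GD\sqrt{2(j-i)\iota}\tag{11}$$

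for all such $i,j$. The rest of the proof is deterministic.

**Step 2: an inequality on short blocks.** For a block $[s,t]\subset[S,T]$, write $n=t-s$, $K=K[s,t]$ and $P=qK+\lambda$. Call the block *short* if

$$\chi L\sqrt{Kn}\le c\qquad\text{and}\qquad\sum_{s<r<t}\|E_r\|\le cq.\tag{12}$$

By (10), every block with $n=1$ is short.

Fix a short block and indices $s\le i<j\le t$. Let $k=j-i$ and $u\in\mathcal X$, and let $\rho$ bound the diameter of $\{u,x_i,\dots,x_j\}$. Convexity, the Lipschitz bound on $F$ and (10) give

$$F(x_{r+1})-F(u)\le\langle\xi_r,w_r\rangle-\langle g_r-m_r,w_r\rangle+J_u^{Q_r}(x_r,x_{r+1})+(4+\chi L\rho)G^2/q.$$

Since $J_u^Q$ is linear in $Q$,

$$\sum_{r=i}^{j-1}J_u^{Q_r}(x_r,x_{r+1})=\sum_{r=i}^{j-1}J_u^{Q_{j-1}}(x_r,x_{r+1})-\sum_{i<p<j}\ \sum_{r=i}^{p-1}J_u^{E_p}(x_r,x_{r+1}).$$

Apply Lemma 5.3(b) to each sum over $r$ on the right, noting that $\|Q_{j-1}\|+\sum_p\|E_p\|\le2\chi q$. Together with Lemma 5.2, this yields

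$$\begin{aligned}\sum_{r=i+1}^j\big(F(x_r)-F(u)\big)\le{}&\sum_{r=i}^{j-1}\langle\xi_r,w_r\rangle+J_u^{Q_{j-1}}(x_i,x_j)-\sum_{i<r<j}J_u^{E_r}(x_i,x_r)\\&+16\chi qL\rho Kk+2\theta G\,d(x_i,u)+(4+2\chi L\rho)k\gamma.\end{aligned}\tag{13}$$

**Step 3: energy forces descent.** Apply (13) on $[p,j]$, with $u=x_p$, $k=j-p$ and $\rho=\sqrt{Kk}$. Since $J_x^Q(x,y)=-\frac12\langle Q\ell(x,y),\ell(x,y)\rangle$, we obtain

$$\sum_{r=p+1}^j(\Delta_r-\Delta_p)+\frac q2d_{pj}^2\le\sum_{r=p}^{j-1}\langle\xi_r,\ell(x_r,x_p)\rangle+\frac12\sum_{p<r<j}\|E_r\|d_{pr}^2+16\chi qL(Kk)^{3/2}+6k\gamma.$$

Average over $p\in[i,j-1]$ with weights $\pi_p^{ij}$. By (7), the coefficient of $\Delta_r$ vanishes for $i<r<j$, so the left side becomes $\Delta_j-\Delta_i+\frac q2\mathcal E_{ij}$. The four terms on the right are bounded as follows.

- The first becomes $\sum_r\langle\xi_r,z_r^{ij}\rangle\le\frac q4\mathcal E_{ij}+24\lambda$, by (11).
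- The second is at most $\frac12\sum_r\|E_r\|\mathcal E_{ir}\le cqK/2$, by (7) and (12).
- The third is at most $48\chi qLK^{3/2}\sqrt n\le48cqK$, by (8) and (12).
- The fourth is at most $6\lambda$, by (8).

As $48.5c\le1/24$, it follows that

$$\Delta_j-\Delta_i+\frac q4\mathcal E_{ij}\le\frac{qK}{24}+30\lambda\qquad(s\le i<j\le t).\tag{14}$$

Choose $i,j$ with $\mathcal E_{ij}=K$. Add (14) over $[s,i]$, $[i,j]$ and $[j,t]$, omitting intervals of length zero. This gives

$$\Delta_t\le\Delta_s-P/8+91\lambda.\tag{15}$$

**Step 4: a large error forces energy.** Apply (13) on $[s,t]$ with $u=x_*$ and $\rho=D$. By (12), the $J$ terms and the term $16\chi qLDKn$ total at most

$$(\chi+\tfrac32c+16c)\,qD\sqrt{Kn}\le2\chi qD\sqrt{Kn}.$$

Using (11) and dividing by $n$,

$$\min_{s<r\le t}\Delta_r\le2\chi qD\sqrt{K/n}+GD\big(\sqrt{2\iota/n}+2\theta/n\big)+6\chi LD\lambda.$$

Because $\Delta_r\le GD$, we may replace $2\theta/n$ by $\min\{1,2\theta/n\}\le\sqrt{2\theta/n}$. Moreover, $G(\sqrt{2\iota}+\sqrt{2\theta})\le2\sqrt{q\lambda}$. The minimum is therefore at most $2\sqrt2\,\chi D\sqrt{qP/n}+6\chi LD\lambda$.

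By (14), $\Delta_t$ exceeds this minimum by at most $qK/24+30\lambda$. By (12) and $LD\ge1$, we have $\sqrt{Kn}\le cD$, so $qK\le cD\sqrt{qP/n}$. Hence

$$\Delta_t\le3\chi D\sqrt{qP/n}+36\chi LD\lambda.\tag{16}$$

**Step 5: partitioning the interval.** Starting at $S$, divide $[S,T]$ into consecutive short blocks, each as long as possible. Call $[s,t]$ *regular* if $t<T$ and $[s,t+1]$ violates the first condition in (12). Call it *exceptional* otherwise.

Every exceptional block except the last has $\sum_{s<r\le t}\|E_r\|>cq$. These index sets are disjoint, so there are at most $N=1+\nu/c$ exceptional blocks.

Consider a regular block. By (7) and (10), $\mathcal E_{i,t+1}\le2\mathcal E_{it}+8G^2/q^2$ for $s\le i\le t$, where $\mathcal E_{tt}=0$. Thus $qK[s,t+1]\le8P$. The violated condition then gives $c^2<16\chi^2L^2Pn/q$. Substituting into (16),

$$\Delta_t\le AP,\qquad A=15000\,\chi^2LD.\tag{17}$$

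**Step 6: combining the blocks.** If $\Delta_T\le(3000A+182N)\lambda$, then (9) holds. Assume the opposite. At each block endpoint $t$, define

$$y_t=\Delta_t+91\lambda\cdot\#\{\text{exceptional blocks contained in }[t,T]\}.$$

We claim that every block $[s,t]$ satisfies

$$y_t\ge\Delta_T,\qquad\Delta_t\ge y_t/2,\qquad y_s\ge y_t+P/16.\tag{18}$$

We argue backward from $y_T=\Delta_T$. The first inequality implies the second, since $91N\lambda\le\Delta_T/2$. For an exceptional block, the third follows directly from (15). For a regular block, (17) gives $P\ge\Delta_T/(2A)\ge1500\lambda$, so $91\lambda\le P/16$, and (15) again gives the third. The third inequality gives the first for the preceding block, which completes the induction.

In particular, $\Delta_T\le y_S\le\Delta_S+91N\lambda$. This proves (9) with the first entry of the minimum.

For the second entry, note that $36\chi LD\lambda\le y_t/4$. Hence (16) and (18) give $n\le144\chi^2D^2qP/y_t^2$. If $P\le y_t$, then

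$$\frac1{y_t}-\frac1{y_s}\ge\frac{P}{17y_t^2}\ge\frac n{2448\chi^2D^2q}.$$

If $P>y_t$, then $qK\ge P/2>y_t/2$, so $n\le c^2D^2/K\le D^2q/y_t$. In this case

$$\frac1{y_t}-\frac1{y_s}\ge\frac1{17y_t}\ge\frac n{17D^2q}.$$

Summing over all blocks yields $1/\Delta_T\ge(T-S)/(2448\chi^2D^2q)$. □

#### 5.3.3 Proof of Theorem 3.7

For each $T\ge2$, apply Proposition 5.4 with

$$S=\lceil T/2\rceil,\qquad q=\frac h{2\alpha_T},\qquad\nu=d\chi,\qquad\iota=\log(2T^4/\delta)\le5\log(T/\delta).$$

For $S\le r\le T$, we have $\alpha_T\le\alpha_r\le2\alpha_T$. The condition on $H_r$ therefore gives $qI\preceq Q_r\preceq\chi qI$. By (4), $E_r\succeq0$, so

$$\sum_{S<r<T}\|E_r\|\le\operatorname{tr}Q_{T-1}\le d\chi q.$$

Since $T-S\ge T/3$, inequality (9) implies (6). The failure probabilities sum to at most $\sum_T\delta/(2T^2)\le\delta$. □

#### 5.3.4 Proofs of Corollaries 3.8 and 3.9

*Proof of Corollary 3.8.* Work on the event from the preceding proof, with $h=\varepsilon$, $\bar h=G+\varepsilon$, and $\delta/2$ in place of $\delta$.

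We first prove boundedness in case 2. Let $\mathcal X$ have center $x_*$ and radius $R$. By Lemma 5.1(b), $L$ can be chosen independently of $R$. The function $F-F(x_*)$ has a positive minimum on any sphere about $x_*$ that strictly encloses $\arg\min F$. Convexity then gives constants $\mu,c_0>0$ with

$$F(x)-F(x_*)\ge\mu\,d(x,x_*)-c_0\qquad(x\in\mathcal M).$$

Suppose $x_1,\dots,x_T\in\mathcal X$. By (9), for $2\le t\le T$,

$$\Delta_t\le\Delta_{\lceil t/2\rceil}+C_1(1+R)t^{-1/4},$$

where $C_1$ is independent of $R$ and $t$. Iterate this from $t=T$ until the index is at most $T_0$. Each iteration multiplies the index by at most $2/3$. So, for a large $T_0$ independent of $R$ and $T$, the added terms sum to at most $\mu(1+R)/2$.

Every step has length at most $\alpha G/\varepsilon$. Hence $\max_{t\le T_0}\Delta_t\le c_1$ for a deterministic $c_1$ independent of $R$, and

$$d(x_{T+1},x_*)\le\frac{c_0+c_1}\mu+\frac{1+R}2+\frac{\alpha G}\varepsilon.$$

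For large $R$, the right side is at most $R$, and $x_1\in\mathcal X$. By induction, all iterates lie in $\mathcal X$.

In both cases, (6) now gives $\Delta_T=O(\sqrt{\log T/T})$, and so $\sum_{t\le T}\Delta_t=O(\sqrt{T\log T})$. To pass to regret, put

$$Z_t(u)=\mathbf 1_{\{x_t\in\mathcal X\}}\big(F_t(x_t)-F_t(u)-F(x_t)+F(u)\big).$$

Then $Reg_T\le\sum_t\Delta_t+\max_{u\in\mathcal X}\sum_tZ_t(u)$. For each $u$, the $Z_t(u)$ are martingale differences bounded by $2GD$, and they are $2G$-Lipschitz in $u$. The compact set $\mathcal X$ has a $1/T$-net with $O(T^d)$ points. Azuma's inequality, with a union bound over the net and over $T$, bounds the maximum by $O(\sqrt{T\log T})$ for all $T\ge2$, with probability at least $1-\delta/2$. □

*Proof of Corollary 3.9.* Put $\tilde v_t=v_t/(1-\beta_2^t)$. Then

$$\tilde v_t=(1-\tau_t)\tilde v_{t-1}+\tau_t\,g_t\odot g_t,\qquad\tau_t=\frac{1-\beta_2}{1-\beta_2^t}\le1-\beta_2+\frac1t.$$

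Each entry of $\sqrt{\tilde v_t}$ lies in $[0,G]$ and decreases by at most $\tau_tG$ in round $t$. Let $S=\lceil T/2\rceil$ and $T\le1/(1-\beta_2)$. The total variation of each entry on $[S,T]$ is then at most $G+2G\sum_{S<t\le T}\tau_t\le4G$.

On this interval, the scalar $(1-\beta_{1t}^t)/\alpha_t$ is nondecreasing and lies in $[(1-\beta_1)/(2\alpha_T),1/\alpha_T]$. Thus Proposition 5.4 applies with $q=h/(2\alpha_T)$, $\chi=2\bar h/h$ and $\nu=5d\chi$. The union bound in Appendix 5.3.3 completes the proof. □
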